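\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}

\title[Torus-invariant covariance models]{Torus-invariant linear covariance models\\ come from decorated trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sturmfels, Uhler and Zwiernik described the concentration matrices of a Brownian motion tree model by binomial equations and inequalities. We extend both descriptions to trees whose vertices may carry Hankel or unconstrained covariance structure. The prime ideal is generated by quadrics, and the inequalities are minors indexed by disjoint paths. Conversely, up to direct sums, these are the only linear covariance models that share the leaf-scaling symmetry of tree models. As consequences, we find all models containing the star tree model that are toric in Laplacian coordinates, and we realize binary tree models as flat limits of Hankel models.
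\end{abstract}

\maketitle

\section{Introduction}

A continuous trait that drifts along a phylogenetic tree has a Gaussian distribution on the leaves \cite{Fel}. The covariance matrices of these distributions span a linear space. Sturmfels, Uhler and Zwiernik \cite{SUZ} proved that the inverses of these matrices form a toric variety, and they found binomial inequalities that cut out the statistical model. In this paper we determine how far their theorem extends.

Fix $n\geq 2$ and $N=\{0,1,\ldots,n\}$. Let $\cL$ be a subspace of the space $\mathbb S^n$ of real symmetric matrices $\Sigma=(\sigma_{ij})$, and assume that $\cL$ contains an invertible matrix. We write $\cL^{-1}$ for the complex Zariski closure of the set of inverses $K=(\kappa_{ij})$ of matrices in $\cL$. As in \cite{SUZ}, we use the \emph{Laplacian coordinates} $p_{ij}=p_{ji}$, given by
\begin{equation}\label{eq:p}
p_{ij}=-\kappa_{ij}\quad (1\leq i<j\leq n),\qquad\quad p_{0i}=\kappa_{i1}+\cdots+\kappa_{in}\quad(1\leq i\leq n).
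\end{equation}
A variety is \emph{scaling invariant} if it is preserved by the maps $p_{ij}\mapsto x_ix_jp_{ij}$ for all $x\in(\CC^*)^N$. The toric varieties in \cite{SUZ} have this property.

Let $T$ be a tree with leaf set $N$ whose inner vertices have degree at least three. For an inner vertex $v$, let $E_v$ be the set of edges at $v$, and let $v(i)\in E_v$ be the edge that leads to the leaf $i$. A \emph{decorated tree} $\cT$ is obtained by giving each inner vertex one of three types: \emph{star}, \emph{Hankel} or \emph{free}. A Hankel vertex $v$ also carries pairwise linearly independent vectors $\alpha_e\in\RR^2$ for $e\in E_v$, taken up to ${\rm GL}_2$ and individual scaling. We set $\br{ef}=\det(\alpha_e,\alpha_f)$.

Root the tree at $0$. At each Hankel vertex $v$, normalize so that $\alpha_{v(0)}=(1,0)$ and $\alpha_e=(a_e,1)$ for the other edges. For distinct $i,j\geq1$, let $v={\rm lca}(i,j)$ be their lowest common ancestor, and put $e=v(i)$ and $f=v(j)$. The linear space $\cL_\cT$ consists of the matrices with arbitrary diagonal and with
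\begin{equation}\label{eq:model}
\sigma_{ij}\;=\;\begin{cases}
\;t_v&\text{if $v$ is a star},\\
\;(t_e-t_f)/(a_e-a_f)&\text{if $v$ is Hankel},\\
\;t_{ef}&\text{if $v$ is free}.
\end{cases}
\end{equation}
Here $t_v$, $t_e$ and $t_{ef}=t_{fe}$ are independent parameters. The three types agree in degree three, and \emph{we count all vertices of degree three as stars}. If every inner vertex is a star, then $\cL_\cT$ is the space studied in \cite{SUZ}. If the only inner vertex is a star, we get the \emph{star tree model} $\cS$. The name ``Hankel'' is explained in Remark~\ref{rem:hankel}.

We write $ij|kl$ if some edge of $T$ separates $\{i,j\}$ from $\{k,l\}$. If no edge splits the quartet $\{i,j,k,l\}$ into two pairs, then its leaves are reached through four distinct edges $e,f,g,h$ of a single vertex. Let $I_\cT$ be the ideal generated by the \emph{quartet quadrics}
\begin{equation}\label{eq:quadrics}
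\begin{array}{ll}
p_{ik}p_{jl}-p_{il}p_{jk}&\text{if } ij|kl,\\[2pt]
p_{ij}p_{kl}-p_{ik}p_{jl}\ \text{ and }\ p_{ik}p_{jl}-p_{il}p_{jk}&\text{at a star},\\[2pt]
\br{ef}\br{gh}\,p_{ij}p_{kl}-\br{eg}\br{fh}\,p_{ik}p_{jl}+\br{eh}\br{fg}\,p_{il}p_{jk}&\text{at a Hankel vertex}.
\end{array}
\end{equation}
Quartets at a free vertex contribute nothing.

\begin{example}\label{ex:run}
Let $n=4$, and let $T$ have the cherry $\{1,2\}$ and one further inner vertex $u$, adjacent to $0,3,4$. Make $u$ Hankel, with $a=0,1,\lambda$ on the edges towards $1,3,4$. Then $\cL_\cT$ is given by $\sigma_{13}=\sigma_{23}$, $\sigma_{14}=\sigma_{24}$ and $(1-\lambda)\sigma_{34}=\sigma_{13}-\lambda\sigma_{14}$. The ideal $I_\cT$ is generated by
\begin{gather*}
p_{01}p_{23}-p_{02}p_{13},\qquad p_{01}p_{24}-p_{02}p_{14},\qquad p_{13}p_{24}-p_{14}p_{23},\\
(1-\lambda)\,p_{0i}p_{34}-p_{04}p_{i3}+\lambda\, p_{03}p_{i4}\qquad (i=1,2).
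\end{gather*}
The limit $\lambda\to1$ is the toric model of the tree with two cherries \cite[Example~1.1]{SUZ}. If $u$ is free, then only the first three generators remain. \hfill\qed
\end{example}

Our first result contains \cite[Theorem~1.2]{SUZ} as the case where all vertices are stars.

\begin{theorem}\label{thm:ideal}
For every decorated tree $\cT$, the prime ideal of $\cL_\cT^{-1}$ equals $I_\cT$.
\end{theorem}

The second is a converse, in which no tree is given in advance.

\begin{theorem}\label{thm:class}
Let $\cL\subseteq\mathbb S^n$ be any linear space containing an invertible matrix.
\begin{enumerate}
\item[(a)] Suppose no $p_{ij}$ vanishes identically on $\cL^{-1}$. Then $\cL^{-1}$ is scaling invariant if and only if $\cL=\cL_\cT$ for a decorated tree $\cT$.
\item[(b)] Suppose $\cL\supseteq\cS$. Then the ideal of $\cL^{-1}$ is generated by binomials in the $p_{ij}$ if and only if $\cL=\cL_\cT$ for a decorated tree without Hankel vertices.
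\item[(c)] If $\cT$ has a Hankel vertex, then $\cL_\cT^{-1}$ is not toric in any linear coordinates.
\end{enumerate}
\end{theorem}

Dropping the hypothesis in (a) adds only direct sums; see Proposition~\ref{prop:zeros}. Our third result, Theorem~\ref{thm:semi}, extends the semialgebraic description in \cite[Theorem~2.6]{SUZ} to all decorated trees. In particular, it characterizes Brownian motion on all networks, planar or not, that are obtained by blowing up the inner vertices of $T$. The inequalities of \cite{SUZ} turn out to be the minors of size one and two in a family of minors, and in general the larger ones cannot be omitted.

The toric structure in \cite{SUZ} has been applied to likelihood degrees in \cite{BCEMR,CCMN}. The closest earlier extension is due to Cardwell, Maraj and Ribot \cite{CMR}, who give sufficient conditions for a tree model to remain toric when parameters are identified or set to zero. Those models are subspaces of tree models. They are usually not scaling invariant, and we do not classify them. For Gaussian graphical models in ordinary matrix coordinates, block graphs give toric ideals \cite{MiSu}, and the colored graphs with binomial ideals are classified in \cite{BDM}. The inverses of Hankel matrices form a Grassmannian of lines \cite[Proposition~7.2]{MSUZ}. Up to coordinates, this is Theorem~\ref{thm:ideal} for a single Hankel vertex. It was asked in \cite[Remark~3.3]{SUZ} whether the toric theorem arises from that fact by degeneration. Corollary~\ref{cor:flat} provides the degeneration for all binary trees.

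Section~\ref{sec:net} introduces the statistical model and states Theorem~\ref{thm:semi}. Theorems~\ref{thm:ideal}, \ref{thm:class} and~\ref{thm:semi} are proved in Sections~\ref{sec:ideal}, \ref{sec:class} and~\ref{sec:semi}. The proofs do not use the results of \cite{SUZ}.

\section{Network models and their parameters}\label{sec:net}

We begin by recalling why the root plays no special role (cf.~\cite{CCMN}). The Farris transform encodes $\Sigma$ by the numbers $d_{0i}=\sigma_{ii}$ and $d_{ij}=\sigma_{ii}+\sigma_{jj}-2\sigma_{ij}$. We identify $\Sigma$ with $d$, and $K$ with $p$. For $r\in N$, let $K^r$ be the Laplacian of the complete graph on $N$ with edge weights $p_{ij}$, with row and column $r$ deleted. With $d_{ii}=0$, let
\[
\Sigma^r=\tfrac12\bigl(d_{ri}+d_{rj}-d_{ij}\bigr)_{i,j\neq r}.
\]
Thus $K^0=K$ and $\Sigma^0=\Sigma$. In dual bases, $K^r$ and $\Sigma^r$ represent the quadratic forms $\sum_{i<j}p_{ij}(y_i-y_j)^2$ on $\CC^N/\CC\one$ and $-\sum_{i<j}d_{ij}u_iu_j$ on $\{u:\sum u_i=0\}$. Here and below, $\one$ is an all-ones vector. Hence the relation $K^r=(\Sigma^r)^{-1}$ does not depend on $r$. By the matrix-tree theorem, $\det K^r$ is the spanning tree polynomial $\tau_N(p)$. For $p\geq0$, the matrix $K$ is positive definite exactly when the graph $\{ij:p_{ij}>0\}$ is connected. In that case the $d_{ij}$ are the effective resistances for the conductances $p_{ij}$.

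A \emph{$T$-network} is built as follows. Replace each inner vertex $v$ by a finite connected graph $\Gamma_v$, called a \emph{blob}. Attach each edge in $E_v$ to some node of $\Gamma_v$, and give every edge of the resulting graph a length $\theta\geq0$. \emph{Brownian motion} on the network is the Gaussian vector $(\xi_u)$, indexed by the nodes, with $\xi_0=0$ and density proportional to
\[
\exp\Bigl(-\sum_{uw}(\xi_u-\xi_w)^2/2\theta_{uw}\Bigr).
\]
Edges of length zero are contracted. In words, the increments along edges are independent Gaussians, conditioned to sum to zero around each cycle. If $\Sigma$ is the covariance matrix of $(\xi_1,\ldots,\xi_n)$, then $d_{ij}$ is the effective resistance between the leaves $i$ and $j$. This distance was proposed for phylogenetic networks by Forcey and Scalzo \cite{FS}. For bridges in circular planar networks, see also \cite{For}.

Our statistical model $\cL_{\cT,\geq}$ is the set of matrices in $\cL_\cT$ that arise from $T$-networks.

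\begin{prop}
The set $\cL_{\cT,\geq}$ has nonempty interior in $\cL_\cT$. If all vertices of degree at least four are free, then it contains the covariance matrix of every $T$-network. If all inner vertices are stars, then it is the usual Brownian motion tree model.
\end{prop}

\begin{proof}
Let $d^v_{ef}$ be the resistance in $\Gamma_v$ between the nodes where $e$ and $f$ are attached. Resistances add across cut vertices. With the notation of (\ref{eq:model}) and $g=v(0)$, this gives
\[
\sigma_{ij}=c_v+\tfrac12\bigl(d^v_{ge}+d^v_{gf}-d^v_{ef}\bigr),
\]
where $c_v$ is the resistance from $0$ to the end of $g$ in $\Gamma_v$. Each line of (\ref{eq:model}) can absorb a constant. So $\Sigma\in\cL_\cT$ if and only if each $d^v$ lies in the space $\cL_v$ of the decorated tree with the single inner vertex $v$ and leaf set $E_v$. This is no condition if $v$ is free or has degree three. If $v$ is a star, it says that $d^v_{ef}=\eta_e+\eta_f$, and $\eta\geq0$ by the triangle inequality. We may then shrink $\Gamma_v$ to a point and lengthen each $e$ by $\eta_e$.

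Finally, $\cL_v$ contains the resistance vector of the complete graph with unit lengths. By continuity of inversion, all nearby points of $\cL_v$ come from complete graphs with positive lengths. Give the edges of $T$ length zero. The linear map $(d^v)\mapsto\Sigma$ from $\bigoplus_v\cL_v$ to $\cL_\cT$ is onto, as one sees by choosing the $d^v$ from the root downwards. Hence it is open.
\end{proof}

A \emph{path system} of size $m$ is a list $\pi=((i_1,j_1),\ldots,(i_m,j_m))$ of pairs of distinct leaves whose connecting paths in $T$ are pairwise vertex-disjoint. Its \emph{minor} is
\[
\Delta_\pi(p)\;=\;\det\,(p_{i_aj_b})_{1\leq a,b\leq m}.
\]

\begin{theorem}\label{thm:semi}
Let $\cT$ be a decorated tree. A matrix $K\in\mathbb S^n$ is the inverse of a matrix in $\cL_{\cT,\geq}$ if and only if $K$ is positive definite, the quartet quadrics (\ref{eq:quadrics}) vanish, and
\begin{equation}\label{eq:ineq}
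\Delta_\pi(p)\geq0\qquad\text{for every path system $\pi$ in $T$}.
\end{equation}
If all inner vertices are stars, then the path systems of size at most two suffice.
\end{theorem}

Size one gives $p_{ij}\geq0$, and size two gives $p_{il}p_{jk}\leq p_{ij}p_{kl}$ for $ij|kl$. So the last sentence recovers \cite[Theorem~2.6]{SUZ}. In Example~\ref{ex:run}, the inequalities are $p\geq0$ and $p_{1k}p_{2l}\leq p_{12}p_{kl}$ for distinct $k,l\in\{0,3,4\}$. Theorem~\ref{thm:semi} is a nonplanar counterpart to the characterization of circular planar networks by circular minors \cite{CdV,CIM}. The next example shows that minors of the largest possible size can be needed.

\begin{example}
Let $n+1=2m$ with $m\geq3$. Attach the leaves $0,1$ and $m-1$ cherries to a free vertex. Set $p_{01}=m-2$, set $p_{ij}=0$ if $i$ and $j$ lie in different ones of these cherries, and set $p_{ij}=1$ otherwise. Then $K$ is positive definite and (\ref{eq:quadrics}) vanishes. A path system consists of some number $h$ of cherries and at most one path through the center. Its minor is $m-2-h$ if that path joins $0$ and $1$, and it is $0$ or $1$ otherwise. Thus all inequalities of size less than $m$ hold, but $K$ is not in the model. \hfill\qed
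\end{example}

\section{Prime ideals from decorated trees}\label{sec:ideal}

We first parametrize the variety of $I_\cT$, and we then show that its inverse is linear. For an inner vertex $v$, let $X_v\subseteq\CC^{\binom{E_v}{2}}$ be the closure of the set of points $q$ with
\[
q_{ef}=x_ex_f,\qquad q_{ef}=\det(w_e,w_f)/\br{ef},\qquad\text{or}\qquad q_{ef}\ \text{arbitrary},
\]
according as $v$ is a star, Hankel or free. Here $x_e\in\CC$ and $w_e\in\CC^2$. Each $X_v$ is an irreducible cone containing $\one$. Let $X_\cT$ be the closure of the image of $\prod_vX_v$ under
\begin{equation}\label{eq:param}
p_{ij}\;=\;\prod_v q^v_{v(i)v(j)},
\end{equation}
where $v$ runs over the inner vertices on the path from $i$ to $j$.

\begin{prop}\label{prop:prime}
The vanishing ideal of the irreducible variety $X_\cT$ is $I_\cT$.
\end{prop}

\begin{proof}
Suppose $T$ has one inner vertex. The claim is trivial if it is free. For a star it is the quadratic generation of the toric ideal of the second hypersimplex \cite{DST}. For a Hankel vertex it says that the three-term Pl\"ucker relations generate the ideal of the Grassmannian of lines.

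The induction step is a variant of the toric fiber product \cite{Sul}. Cut an inner edge, with split $A|B$ of the leaves. This gives decorated trees $\cT'$ on $A\cup\{*\}$ and $\cT''$ on $B\cup\{*\}$. Write $x_i=p_{i*}$ for $i\in A$ and $y_k=p_{k*}$ for $k\in B$. By (\ref{eq:param}), $X_\cT$ is the closure of the image of $X_{\cT'}\times X_{\cT''}$ under the map that keeps the coordinates within $A$ and within $B$ and sets $p_{ik}=x_iy_k$.

Let $R$ be the polynomial ring in the variables of both trees. Grade it by $\deg x_i=1$ and $\deg y_k=-1$, with all other variables of degree zero. By induction, the ideal of the product is $J=I_{\cT'}R+I_{\cT''}R$. Our map induces a surjection $\CC[p]\to R_0$, and the ideal of $X_\cT$ is the preimage of $J\cap R_0$. The kernel of the surjection is generated by the $2\times2$ minors of $(p_{ik})_{i\in A,k\in B}$. These are the quadrics of the quartets with two leaves on each side.

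The generators of $I_{\cT'}$ have degree $0$ or $1$, and those of $I_{\cT''}$ have degree $0$ or $-1$. Moreover, $R_{-1}=\sum_k y_kR_0$ and $R_1=\sum_i x_iR_0$. So $J\cap R_0$ is generated by the generators of degree $0$, those of degree $1$ multiplied by the $y_k$, and those of degree $-1$ multiplied by the $x_i$. These are the images of the quadrics of the remaining quartets.
\end{proof}

Now let $X\subseteq\CC^{\binom N2}$ be any irreducible scaling invariant variety. Its \emph{support} is the graph $G$ on $N$ whose edges are the pairs $ij$ with $p_{ij}\not\equiv0$ on $X$. If $\tau_N\not\equiv0$ on $X$, then $X^{-1}$ denotes the closure of the set of inverses, in the coordinates $d$. Both $X$ and $X^{-1}$ are cones, and inversion is an isomorphism between their open subsets of invertible matrices.

Let $\delta_r$ be the vector with $d_{ri}=1$ for all $i\neq r$ and all other entries zero. Adding a multiple of $\delta_r$ amounts to adding independent noise at the leaf $r$. The $\delta_r$ span $\cS$, and we use the same symbol for the complex span. A \emph{shear at $r$} is a map that fixes all $p_{ri}$ and sends
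\[
p_{ij}\;\mapsto\; p_{ij}+\mu\,p_{ri}p_{rj}\qquad(i,j\neq r),
\]
for some $\mu\in\CC$. The key observation is that inversion turns noise into shears.

\begin{lem}\label{lem:shear}
Let $X$ be irreducible and scaling invariant, with connected support $G$.
\begin{enumerate}
\item[(a)] If $G$ induces a connected graph on $M\subseteq N$, then $\tau_M\not\equiv0$ on $X$.
\item[(b)] $X^{-1}+\CC\delta_r=X^{-1}$ if and only if $X$ is preserved by all shears at $r$.
\item[(c)] If $X^{-1}$ is a linear space and $G-r$ is connected, then $\delta_r\in X^{-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Rescale a general $p\in X$ by $x_i=t^{2^i}$. The edge weights $2^i+2^j$ are distinct, so the induced graph has a unique minimum spanning tree. That tree gives the lowest order term of $\tau_M$ as a polynomial in $t$.

(b) Take $r$ as the root, so that $\delta_r$ is the matrix $\one\one^T$. Put $u=K^r\one=(p_{ri})_i$ and $c=\sum_ip_{ri}$. The Sherman--Morrison formula gives
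\[
(\Sigma^r+t\one\one^T)^{-1}=K^r-\mu\,uu^T,\qquad\text{where }\ \mu=t/(1+tc).
\]
This matrix has coordinates $p_{ij}+\mu p_{ri}p_{rj}$ and $p_{ri}/(1+tc)$. So it comes from $p$ by a shear followed by a rescaling. For fixed $p$, the map $t\mapsto\mu$ is a bijection between cofinite subsets of $\CC$. Both implications follow by taking closures.

(c) Take a general $p\in X$ and rescale by $x_r=t$. Then $K^r$ becomes $L+t\,{\rm diag}(p_{ri})$, where $L$ is the Laplacian of $p$ on $N\setminus\{r\}$. Its adjugate lies in $X^{-1}$ for almost all $t$, hence also for $t=0$. That limit is $\tau_{N\setminus\{r\}}(p)\one\one^T$, which is nonzero by (a).
\end{proof}

Suppose that $G$ is complete. The \emph{slice} of $X$ at $r$ is
\[
Z^r=\{p\in X:\ p_{ri}=1\text{ for all }i\neq r\},
\]
viewed in the space of the remaining coordinates. Together with the $p_{ri}$, the functions
\[
z^r_{ij}\;=\;\frac{p_{ij}}{p_{ri}\,p_{rj}}\qquad(i,j\neq r)
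\]
identify the open set $\{p\in X:\text{all }p_{ri}\neq0\}$ with $(\CC^*)^n\times Z^r$. Thus $Z^r$ is irreducible and determines $X$. Rescaling multiplies $z^r$ by $x_r^{-2}$, so $Z^r$ is a cone. A shear at $r$ is the translation $z^r\mapsto z^r+\mu\one$.

\begin{prop}\label{prop:slices}
Let $X$ be irreducible and scaling invariant, with complete support. Then $X^{-1}$ is a linear space if and only if every slice $Z^r$ is a linear space containing $\one$. In that case $X^{-1}$, in the coordinates $d$, equals the tangent space $T_\one X$. It consists of all $\Sigma$ whose off-diagonal part lies in $Z^0$.
\end{prop}

\begin{proof}
We use twice that an irreducible cone that is smooth at the origin is a linear space. Note that the inverse of $p=\one$ is $d=\frac{2}{n+1}\one$, which lies in $\cS$.

Suppose $X^{-1}$ is linear. It contains $\cS$ by Lemma~\ref{lem:shear}(c). So $\one$ is a smooth point of $X$, and hence $\one$ is a smooth point of $Z^r$. By Lemma~\ref{lem:shear}(b), $Z^r$ is invariant under translation by $\one$. It is therefore smooth at the origin, and so it is linear.

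Conversely, suppose the slices are linear and contain $\one$. Then $\one$ is a smooth point of $X$, so $X^{-1}$ is smooth at a point of $\cS$. All shears preserve $X$, so $X^{-1}$ is invariant under translation by $\cS$. Hence $X^{-1}$ is smooth at the origin, and so it is linear.

It follows that $X^{-1}$ is the image of $T_\one X$ under the differential of inversion. We have $d_{ij}=(e_i-e_j)^TL^{-1}(e_i-e_j)$, where $L$ is the Laplacian acting on $\{u:\sum u_i=0\}$. At $p=\one$ this operator is the scalar $n+1$. So the differential is
\[
\dot d_{ij}\;=\;-(n+1)^{-2}\bigl(2\dot p_{ij}+\dot L_{ii}+\dot L_{jj}\bigr).
\]
Modulo $\cS$, this is multiplication by a nonzero scalar. The space
\[
T_\one X=\bigl\{\dot p:\ (\dot p_{ij}-\dot p_{0i}-\dot p_{0j})_{1\leq i<j\leq n}\in Z^0\bigr\}
\]
contains $\cS$, and so does $X^{-1}$. Therefore the two are equal. The last assertion follows because $d_{ij}-d_{0i}-d_{0j}=-2\sigma_{ij}$.
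\end{proof}

\begin{lem}\label{lem:treeslice}
The slice of $X_\cT$ at any leaf $r$ is the linear space parametrized by the right-hand side of (\ref{eq:model}), for the tree $\cT$ rooted at $r$.
\end{lem}

\begin{proof}
The quadrics (\ref{eq:quadrics}) are homogeneous for rescaling, so $X_\cT$ is scaling invariant. It contains $\one$, so its support is complete. Take points $q^v\in X_v$ with nonzero coordinates. Let $v={\rm lca}(i,j)$ for the root $r$, and put $e=v(i)$, $f=v(j)$, $g=v(r)$. By (\ref{eq:param}),
\[
z^r_{ij}\;=\;c_v^{-2}\cdot\frac{q^v_{ef}}{q^v_{ge}\,q^v_{gf}},
\]
where $c_v$ depends only on the $q^u$ with $u$ strictly between $r$ and $v$. Multiplying $q^v$ by a scalar divides the fraction by that scalar. Working away from the root, we can thus absorb all the factors $c_v^{-2}$. So $Z^r$ is the product over $v$ of the slices of $X_v$ at $v(r)$.

These slices are as claimed for stars and free vertices. At a Hankel vertex, normalize $\alpha_g=(1,0)$ and $\alpha_e=(a_e,1)$, which does not change $X_v$. Using ${\rm SL}_2$, we may assume $w_g=(1,0)$ and $w_e=\lambda_e(t_e,1)$. The fraction then equals $(t_e-t_f)/(a_e-a_f)$.
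\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ideal}]
The linear spaces in Lemma~\ref{lem:treeslice} contain $\one$. By Proposition~\ref{prop:slices}, $X_\cT^{-1}$ is the complexification of $\cL_\cT$. Hence $\cL_\cT^{-1}=X_\cT$, and Proposition~\ref{prop:prime} gives its ideal.
\end{proof}

\begin{rem}\label{rem:hankel}
If the only inner vertex is Hankel, then $\cL_\cT$ is a space of Loewner matrices. It is classical that such a space is congruent to the space of Hankel matrices \cite{Fie}. Indeed, let $F=\prod_i(x-a_i)$ and $F_i=F/(x-a_i)$. Every Hankel matrix has the form $(\ell(x^{i+j-2}))$ for a linear functional $\ell$ on $\RR[x]$, and it is congruent, by a fixed change of basis, to $(\ell(F_iF_j))$. Since $(a_i-a_j)F_iF_j=FF_i-FF_j$, the latter satisfies (\ref{eq:model}) with $t_i=\ell(FF_i)$. Both spaces have dimension $2n-1$.
\end{rem}

Nothing in this section requires the $\alpha_e$ to be real. With complex $\alpha_e$, the decorated trees whose vertices of degree at least four are all Hankel are the points of the moduli space $\overline M_{0,n+1}$ of stable rational curves. The open stratum gives Hankel models, and the zero-dimensional strata give the binary tree models.

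\begin{cor}\label{cor:flat}
Over $\overline M_{0,n+1}$, the spaces $\cL_\cT$ form a vector bundle of rank $2n-1$, and the projective varieties $\cL_\cT^{-1}$ form a flat family with reduced irreducible fibers.
\end{cor}

\begin{proof}
Each quartet has exactly one quadric. Its coefficient vector is the image of $\cT$ under the forgetful morphism to $\overline M_{0,4}=\{c_1+c_2+c_3=0\}\subset\mathbb P^2$. So the quadrics define a projective scheme over $\overline M_{0,n+1}$ whose fibers have the prime ideals $I_\cT$. Their linearizations at $\one$ cut out $\cL_\cT$, by Proposition~\ref{prop:slices}. This space has constant dimension $n+\sum_v(|E_v|-2)=2n-1$.

Since the base is integral, flatness follows if the Hilbert function is constant. We claim that $\CC[p]/I_\cT$ has dimension $\dim(\bigotimes_i{\rm Sym}^{m_i}\CC^2)^{{\rm SL}_2}$ in multidegree $(m_i)_{i\in N}$. For one inner vertex this is the first fundamental theorem of invariant theory. In general, the ring is $(R/J)_0$ as in the proof of Proposition~\ref{prop:prime}. The claim then follows by induction from the identity
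\[
\sum_{m\geq0}\dim(U\otimes{\rm Sym}^m\CC^2)^{{\rm SL}_2}\cdot\dim({\rm Sym}^m\CC^2\otimes U')^{{\rm SL}_2}=\dim(U\otimes U')^{{\rm SL}_2},
\]
which holds for finite-dimensional representations $U,U'$ by Schur's lemma.
\end{proof}

That the Grassmannian degenerates to the toric varieties of binary trees is due to Speyer and Sturmfels \cite{SS}. The point of Corollary~\ref{cor:flat} is that this degeneration is obtained by inverting a family of linear spaces.

\section{Trees from torus symmetry}\label{sec:class}

In this section we prove Theorem~\ref{thm:class}. Call a variety $X$ \emph{admissible} if it is irreducible, scaling invariant, defined over $\RR$, contains $\one$, and has linear slices. For $M\subseteq N$, let $X_M$ be the closure of the projection of $X$ to the coordinates with both indices in $M$. The slices of $X_M$ are projections of slices of $X$. So $X_M$ is again admissible when $|M|\geq3$.

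Fix an admissible $X$. The coordinates $z^r_{ij}$ are linear forms on the vector space $Z^r$. They all take the value $1$ at $\one$, so \emph{proportional coordinates are equal}. For two roots $r\neq s$, write $z=z^r$. The formulas
\begin{equation}\label{eq:cremona}
z^s_{rk}=\frac1{z_{sk}},\qquad z^s_{kl}=\frac{z_{kl}}{z_{sk}\,z_{sl}}\qquad(k,l\neq r,s)
\end{equation}
define a birational map $Z^r\dashrightarrow Z^s$, whose inverse has the same form. We use it to identify the two function fields. For a single Hankel vertex these are the Cremona transformations between Kapranov's models of $\overline M_{0,n+1}$ \cite{Kap}.

A linear form on a vector space that is a rational function of some other linear forms is a linear combination of them. This has the following consequence.

\begin{lem}\label{lem:poles}
Let $r,s\in M\subseteq N$. Suppose a linear form on $Z^s$ is a rational function of the $z^r_{kl}$ with $k,l\in M\setminus\{r\}$. Then it is a linear combination of the fractions (\ref{eq:cremona}) with $k,l\in M\setminus\{r,s\}$.
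\end{lem}

\begin{proof}
By the inverse of (\ref{eq:cremona}), it is a rational function of the $z^s_{kl}$ with $k,l\in M\setminus\{s\}$.
\end{proof}

A \emph{partial split} of $X$ is a pair $A|B$ of disjoint subsets of $N$, each of size at least two, such that the matrix $(p_{ik})_{i\in A,k\in B}$ has rank at most one on $X$. It is a \emph{split} if $A\cup B=N$. Note that $z^r_{ij}=z^r_{ik}$ says exactly that $\{r,i\}|\{j,k\}$ is a partial split. We shall decompose $X$ along splits, in the manner of the split decomposition of graphs \cite{Cun}.

\begin{lem}\label{lem:extend}
Every partial split extends to a split.
\end{lem}

\begin{proof}
Let $r\notin A\cup B$ and $z=z^r$. Fix $a\in A$ and $b\in B$. Then $z_{ik}z_{ab}=z_{ib}z_{ak}$ for all $i\in A$ and $k\in B$. If $z_{ib}=z_{ab}$ for all $i$, then $z_{ik}$ does not depend on $i$. Otherwise, unique factorization gives $z_{ak}=z_{ab}$ for all $k$, and then $z_{ik}$ does not depend on $k$. Since $p_{ik}=p_{ri}p_{rk}z_{ik}$, we can add $r$ to $B$ in the first case and to $A$ in the second.
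\end{proof}

\begin{lem}\label{lem:nosplit}
If $X$ has no split, then $X=X_\cT$ where $\cT$ has a single inner vertex.
\end{lem}

\begin{proof}
If $X$ is the whole space, we are done. Assume that it is not, so that $n\geq3$.

By Lemma~\ref{lem:extend} there are no partial splits. So, for fixed $r$ and $s$, the forms $z^r_{sk}$ are pairwise nonproportional. Their reciprocals $z^s_{rk}$ have distinct poles, hence are linearly independent. Exchanging $r$ and $s$, we obtain:
\begin{equation}\label{eq:indep}
\text{for fixed $r$ and $s$, the forms $z^r_{sk}$ are linearly independent on $Z^r$.}
\end{equation}

Call a quartet $\{i,j,k,l\}$ \emph{dependent} if $p_{ij}p_{kl}$, $p_{ik}p_{jl}$, $p_{il}p_{jk}$ satisfy a linear relation on $X$. Equivalently, $z^i_{kl},z^i_{jl},z^i_{jk}$ satisfy one on $Z^i$. All three coefficients are nonzero, since there are no partial splits.

We first find one dependent quartet. Write $z=z^0$ and $y_j=z_{1j}$ for $j\geq2$. The $y_j$ are independent by (\ref{eq:indep}). Since $Z^1$ is a proper subspace, there is a nontrivial relation
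\[
\sum_{2\leq j<k}c_{jk}\,\frac{z_{jk}}{y_jy_k}\;=\;\sum_{j\geq2}\frac{c_j}{y_j},
\]
and some $c_{jk}$ must be nonzero. Let $w\in Z^0$ satisfy $y(w)=0$. Comparing the relation at $z$ and $z+w$ gives $\sum c_{jk}w_{jk}/(y_jy_k)=0$ identically in $y$. Hence all $c_{jk}w_{jk}$ vanish. For a pair with $c_{jk}\neq0$, this shows that $z_{jk}$ is a linear combination of the $y_l$. Then $z^1_{jk}=z_{jk}/(y_jy_k)$ is a rational function of the forms $z^1_{0l}=1/y_l$, so it is a linear combination of them. Comparing Laurent monomials shows that $z_{jk}\in{\rm span}(y_j,y_k)$. Thus $\{0,1,j,k\}$ is dependent.

Next, let $\{i,j,k,l\}$ be any dependent quartet and $r$ a fifth leaf. Restricting the relation to $Z^r$, we see that $z^r_{ij}z^r_{kl}$ lies in the prime ideal $\langle z^r_{ik},z^r_{il}\rangle$. By (\ref{eq:indep}), the factor $z^r_{ij}$ does not. So $z^r_{kl}\in{\rm span}(z^r_{ik},z^r_{il})$, and $\{r,i,k,l\}$ is dependent. Repeating such exchanges shows that every quartet is dependent.

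Return to the root $0$. Put $t_1=0$ and $t_2=y_2$. For $k\geq3$, choose a nonzero real multiple $t_k$ of $y_k$ such that $z_{2k}$ is proportional to $t_2-t_k$. For distinct $j,k\geq3$ we get
\[
z_{jk}\in{\rm span}(t_j,t_k)\cap{\rm span}(t_2-t_j,\,t_2-t_k)={\rm span}(t_j-t_k).
\]
So $z_{jk}$ is proportional to $t_j-t_k$ for all distinct $j,k\geq1$. Evaluating at $\one$ gives $t_j-t_k=(a_j-a_k)z_{jk}$, where the $a_j=t_j(\one)$ are distinct real numbers. As $t_2,\ldots,t_n$ are independent, $Z^0$ is the slice for a single Hankel vertex.
\end{proof}

\begin{prop}\label{prop:adm}
Every admissible variety equals $X_\cT$ for some decorated tree $\cT$.
\end{prop}

\begin{proof}
We use induction on $|N|$. By Lemma~\ref{lem:nosplit}, we may assume that $X$ has a split $A|B$. Choose one with $B$ minimal under inclusion. Fix $a\in A$ and $r\in B$, and put $M=B\cup\{a\}$. By induction, $X_{A\cup\{r\}}=X_{\cT'}$ and $X_M=X_{\cT''}$.

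The variety $X_M$ has no partial split. Otherwise, by Lemma~\ref{lem:extend}, it has a split $B_1\,|\,B_2\cup\{a\}$. The vectors $(p_{ik})_{k\in B}$ for $i\in A$ are proportional, so $B_1\,|\,B_2\cup A$ is then a split of $X$. This contradicts the minimality of $B$.

Write $z=z^r$. The split gives $z_{ik}=z_{ak}$ for $i\in A$ and $k\in B\setminus\{r\}$. So the dual space of $Z^r$ is $V'+V''$, where $V'$ is spanned by the coordinates with indices in $A$, and $V''$ by those with indices in $M\setminus\{r\}$. If $V'\cap V''=0$, then $Z^r$ is the product of the slices of $X_{\cT'}$ and $X_{\cT''}$ at $r$. By Lemma~\ref{lem:treeslice}, we have $X=X_\cT$, where $\cT$ is obtained by merging the pendant edge of $r$ in $\cT'$ with that of $a$ in $\cT''$.

Suppose now that $0\neq\phi\in V'\cap V''$, and write $\phi=\sum c_{ij}z_{ij}$ with $i,j\in A$. For any $s\in B\setminus\{r\}$, formula (\ref{eq:cremona}) gives
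\[
\sum c_{ij}\,z^s_{ij}\;=\;\phi/z_{as}^2 .
\]
Since $\phi\in V''$, Lemma~\ref{lem:poles} applies to this linear form and the set $M$. The forms $z_{sk}$ for $k\in M\setminus\{r,s\}$ are pairwise nonproportional, because $X_M$ has no partial split. So $\phi/z_{as}^2$ has at most a simple pole along $z_{as}=0$. Hence $\phi$ is proportional to $z_{as}$. Two choices $s\neq s'$ would give the partial split $\{r,a\}|\{s,s'\}$ of $X_M$. Therefore $B=\{r,s\}$, and we may take $\phi=z_{as}$.

For any $i\in A$, the linear form $z^i_{rs}$ on $Z^i$ equals $1/z_{is}=1/\phi$. Since $\phi\in V'$, Lemma~\ref{lem:poles} applies to the roots $r,i$ and the set $A\cup\{r\}$. Looking at poles, we find:
\begin{equation}\label{eq:cover}
\text{for every $i\in A$ there is $j\in A\setminus\{i\}$ with $z_{ij}=\phi$.}
\end{equation}
Root $\cT'$ at $r$. By Lemma~\ref{lem:treeslice}, equal coordinates $z_{ij}$ have the same vertex $u={\rm lca}(i,j)$. By (\ref{eq:cover}), the vertex $u$ belonging to $\phi$ is an ancestor of all of $A$, so it is the neighbor of $r$. A Hankel or free vertex has at least three children, and distinct pairs of children give distinct forms. This is incompatible with (\ref{eq:cover}). So $u$ is a star, and $z_{is}=t_u$ for all $i\in A$. Hence $X=X_\cT$, where $\cT$ is obtained from $\cT'$ by attaching the leaf $s$ to $u$.
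\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
(a) If $\cL^{-1}$ is scaling invariant, then it is admissible by Proposition~\ref{prop:slices}. So $\cL^{-1}=X_\cT=\cL_\cT^{-1}$ for some $\cT$, and $\cL=\cL_\cT$. The converse follows from Theorem~\ref{thm:ideal}.

(c) We use maximal tori of the symmetry group, as in \cite{KV}. Suppose $X_\cT$ is toric in some linear coordinates. Then a maximal torus $H$ of the group of linear maps preserving $X_\cT$ has a dense orbit in $X_\cT$. Maximal tori are conjugate, so we may assume that $H$ contains the rescalings. These act on the $p_{ij}$ with distinct weights, so $H$ is diagonal. The dense orbit is then a closed coset in $(\CC^*)^{\binom N2}$, and it contains $\one$. Thus $X_\cT$ is the closure of $H$.

Take a quartet $\{0,i,j,k\}$ at a Hankel vertex. The three monomials of its quadric are linearly dependent characters of $H$, so two of them agree on $X_\cT$. But $z^0_{ij},z^0_{ik},z^0_{jk}$ are distinct by Lemma~\ref{lem:treeslice}. This is a contradiction.

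(b) If $\cT$ has no Hankel vertex, then $I_\cT$ is binomial. Conversely, $\cL^{-1}\supseteq\cS^{-1}$ contains all points $(x_ix_j)$. A binomial vanishing on these points is homogeneous for rescaling. So, if the ideal is binomial, then $\cL^{-1}$ is scaling invariant with complete support. Now apply (a) and (c).
\end{proof}

We finish the classification by allowing coordinates to vanish. The new models are glued from decorated trees at shared labels, which play the role of observed ancestors. Recall that the \emph{blocks} of a connected graph are its maximal connected subgraphs without a cut vertex.

\begin{prop}\label{prop:zeros}
Let $X$ be irreducible, scaling invariant and defined over $\RR$, with connected support $G$. Then $X^{-1}$ is linear if and only if the blocks of $G$ are cliques and $X=\prod_MX_M$, where $M$ runs over the blocks, and each factor with $|M|\geq3$ is the variety of a decorated tree with leaf set $M$.
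\end{prop}

\begin{proof}
For a single edge there is nothing to prove. Suppose $G$ has no cut vertex. If $X^{-1}$ is linear, then all shears preserve $X$ by Lemma~\ref{lem:shear}. So any two neighbors of a vertex are adjacent, and $G$ is complete. The claim now follows from Theorem~\ref{thm:class}(a).

Suppose $r$ is a cut vertex. Let $A$ be a component of $G-r$, and let $B$ be the rest of $G-r$. Then $K^r=K_A\oplus K_B$ on $X$. If $X=X_{A\cup\{r\}}\times X_{B\cup\{r\}}$, then $X^{-1}$ is the product of the two inverses, and we conclude by induction. So it suffices to show that linearity of $X^{-1}$ forces this product structure.

Take a general $p\in X$ and rescale by $x_i=t$ for $i\in A$. This fixes $K_B$ and turns $K_A$ into $t^2(L+t^{-1}D)$, where $L$ is the Laplacian on $A$ and $D={\rm diag}(p_{ri})_{i\in A}$. We have
\[
\det(L+\epsilon D)=\epsilon\,\tau_A(p)\,{\rm trace}(D)+O(\epsilon^2).
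\]
The leading coefficient is nonzero, by Lemma~\ref{lem:shear}(a) and scaling invariance. So the inverse of the first block is $O(1/t)$ as $t\to\infty$, and $0\oplus K_B^{-1}\in X^{-1}$. Hence the linear space $X^{-1}$ is the direct sum of its two projections, as required.
\end{proof}

\section{Disjoint paths in semialgebraic statistics}\label{sec:semi}

It remains to prove Theorem~\ref{thm:semi}. We start with the validity of the inequalities. The expansion used here is that of Curtis, Ingerman and Morrow \cite{CIM}.

\begin{lem}\label{lem:nec}
If the covariance matrix of a $T$-network is invertible, then its inverse satisfies (\ref{eq:ineq}).
\end{lem}

\begin{proof}
Effective resistance is continuous in the lengths $\theta\geq0$, so we may assume that all lengths are positive. Let $L$ be the Laplacian of the network with conductances $1/\theta$, and let $H$ be the set of nodes outside $N$. The matrix $L_{H,H}$ is positive definite, and the $-p_{ij}$ are the off-diagonal entries of its Schur complement. With $I=(i_1,\ldots,i_m)$ and $J=(j_1,\ldots,j_m)$, we get
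\[
\Delta_\pi(p)\,\det L_{H,H}\;=\;(-1)^m\det L_{I\cup H,\,J\cup H}\;=\;\sum_\gamma{\rm sign}(w_\gamma)\,\det L_{H_\gamma,H_\gamma}\prod_{e\in\gamma}\theta_e^{-1}.
\]
The second equality comes from grouping the terms in the Leibniz formula. Here $\gamma$ runs over the families of $m$ vertex-disjoint paths from $I$ to $J$ in the network, the permutation $w_\gamma$ records their endpoints, and $H_\gamma$ is the set of unused nodes in $H$.

Consider an edge of $T$ that lies on no path of $\pi$. It is a bridge of the network, so at most one path of $\gamma$ crosses it. Each side of it contains equally many elements of $I$ and of $J$, so no path of $\gamma$ crosses it. Deleting all such edges puts the pairs $(i_a,j_a)$ into distinct components. Hence $w_\gamma$ is the identity, and all terms are positive.
\end{proof}

For $M\subseteq N$, let $\cT|_M$ be the subtree spanned by $M$, with vertices of degree two suppressed and with the inherited decoration. Its quartet quadrics and path systems are among those of $\cT$. So the constraints in Theorem~\ref{thm:semi}, other than positive definiteness, pass from $p$ to its restriction $p|_M$.

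\begin{proof}[Proof of Theorem~\ref{thm:semi}]
The conditions are necessary by Theorem~\ref{thm:ideal} and Lemma~\ref{lem:nec}. Conversely, suppose that they hold. Then $K^{-1}\in\cL_\cT$ by Theorem~\ref{thm:ideal}, and $p\geq0$ is the conductance vector of a connected graph on $N$. We construct a $T$-network with the same effective resistances, by induction on $|N|\geq2$.

If $|N|=2$, we take a single edge. If $T$ has one inner vertex, we use a copy of the graph of $p$ as the blob, and we attach the leaves by edges of length zero. So assume that $T$ has an inner edge. For each inner edge, with split $A|B$, the matrix $(p_{ik})_{i\in A,k\in B}$ is nonnegative of rank one. There are two cases.

\smallskip
\emph{Case 1: one of these matrices has only one nonzero row or column.} After exchanging $A$ and $B$, we may assume it is the row of $c\in A$. Let $u_1,\ldots,u_s$ be the inner vertices on the path from $c$ to the far end $u_s$ of the edge. Then $s\geq2$. Let $N_t$ be the nonempty set of leaves other than $c$ whose nearest vertex on this path is $u_t$. Thus $N_s=B$.

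We claim that $p_{ij}=0$ for $i\in N_t$ and $j\in N_{t'}$ with $t<t'$. For $t'=s$ this is our assumption. For $t'<s$, choose $k\in B$ with $p_{ck}>0$. Then $ci|jk$, so $p_{ck}p_{ij}=p_{cj}p_{ik}=0$.

Hence the graph of $p$ consists of connected graphs on the sets $M_t=N_t\cup\{c\}$, glued at $c$. By induction, each $p|_{M_t}$ is realized by a $T|_{M_t}$-network. Let $c_t$ be the copy of $c$ in that network. Join $c,c_1,\ldots,c_s$ by a path whose edges have length zero. The result has the required resistances, and it is a $T$-network. Indeed, the blob of $u_t$ is the node $c_t$ if $u_t$ was suppressed in $T|_{M_t}$. Otherwise it is the old blob together with $c_t$ and its pendant edge.

\smallskip
\emph{Case 2: each of these matrices has at least two nonzero rows and two nonzero columns.} Choose an inner vertex $v$ with exactly one inner neighbor. Let $B$ be the set of leaves adjacent to $v$, and let $A=N\setminus B$. Write $p_{ik}=x_iy_k$ for $i\in A$ and $k\in B$, with $x,y\geq0$. For distinct $i,j\in A$ and distinct $k,l\in B$ we have $p_{ij}p_{kl}\geq x_ix_jy_ky_l$. Since $x$ has two positive entries, $p_{kl}>0$ whenever $y_ky_l>0$. Since $y$ has two positive entries, we can replace $(x,y)$ by $(x/\mu,\mu y)$, for a suitable $\mu>0$, so that
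\[
p_{kl}\geq y_ky_l\ \text{ for all distinct }k,l\in B,\qquad p_{bb'}=y_by_{b'}>0\ \text{ for some }b,b'\in B.
\]
Put $S=\sum_ix_i+\sum_ky_k$ and $\cT'=\cT|_{A\cup\{b\}}$. Define $q$ on $A\cup\{b\}$ by
\[
q_{ij}=p_{ij}-x_ix_j,\qquad q_{ib}=Sx_i\qquad(i,j\in A).
\]
This vector comes from $p|_{A\cup\{b\}}\in X_{\cT'}$ by a shear at $b$ and a rescaling. So $q\in X_{\cT'}$, by Lemma~\ref{lem:treeslice}.

Let $\pi$ be a path system in $T'$. If $\pi$ uses $b$, then the row or column of $b$ is proportional to $x$, and elementary operations give the first identity below. If $\pi$ does not use $b$, then $\pi\cup(b,b')$ is a path system in $T$, and the Schur complement of the entry $p_{bb'}$ gives the second:
\begin{equation}\label{eq:descend}
\Delta_\pi(q)=\frac{S}{y_b}\,\Delta_\pi(p),\qquad\qquad\Delta_\pi(q)=\frac{\Delta_{\pi\cup(b,b')}(p)}{y_b\,y_{b'}}.
\end{equation}
So $q$ satisfies (\ref{eq:ineq}) for $T'$. In particular, $q\geq0$.

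Form a graph on $A\cup B\cup\{*\}$ with no edges between $A$ and $B$. On $A\cup\{*\}$ use the conductances $q$, with $b$ renamed as $*$. On $B\cup\{*\}$ use $p_{kl}-y_ky_l$ between $k$ and $l$, and $Sy_k$ between $k$ and $*$. The total conductance at $*$ is $S^2$, so eliminating $*$ by a Schur complement returns $p$. Thus the graph is connected, and it has the same resistances on $N$ as $p$. Its two halves meet only in $*$, so both are connected. By induction, we may replace the first half by a $T'$-network. We take the second half as the blob $\Gamma_v$, and we attach the leaves in $B$ to their copies by edges of length zero. This is the required $T$-network.

\smallskip
Finally, let all inner vertices be stars, and assume (\ref{eq:ineq}) only for sizes one and two. We run the same induction with this weaker hypothesis. Larger minors were used only in (\ref{eq:descend}). We still know that $q\geq0$, that $q\in X_{\cT'}$, and that $q$ satisfies the inequalities of the quartets containing $b$. It remains to treat a quartet $ij|kl$ inside $A$.

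Choose an edge separating the two pairs. By symmetry, $b$ is on the side of $k$ and $l$. Write $q_{uw}=f_ug_w$ for $u\in\{i,j\}$ and $w\in\{k,l,b\}$, with $f,g\geq0$. We must show that $q_{ij}q_{kl}\geq f_if_jg_kg_l$, and we may assume that the right-hand side is positive. Because all vertices are stars, the minimum of the three products for the quartet $\{i,k,l,b\}$ is attained at least twice. After exchanging $k$ and $l$ if necessary, we therefore have $q_{kl}q_{ib}\geq q_{il}q_{kb}$. Together with the inequality for $ij|kb$, this gives
\[
q_{kl}\,g_b\geq g_l\,q_{kb}\qquad\text{and}\qquad q_{ij}\,q_{kb}\geq f_if_jg_kg_b.
\]
If $g_b>0$, these two imply the claim. If $g_b=0$, then $q_{ib}=q_{jb}=q_{kb}=0$, so $x_i=x_j=x_k=0$. In that case $q$ agrees with $p$ on $\{i,j,k,l\}$, and the inequality holds by hypothesis.
\end{proof}

\end{document}
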